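# A short proof of the convergence rates of the Heavy-Ball method under quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract** Aujol, Dossal and Rondepierre proved fast linear rates for the Heavy Ball ODE, and for an associated proximal scheme, on convex functions with local quadratic growth and a unique minimizer. This note gives short, self-contained proofs of both results. In each case a single energy inequality, with a free parameter, first brings the trajectory into the region where the growth condition holds and then yields the rate. For the scheme, this inequality is the sum of three elementary relations and leaves no remainder to absorb. The resulting rate is explicit and holds for every friction and every condition number. A short additional argument removes the uniqueness assumption.

**Key-words** Heavy Ball method, quadratic growth, Łojasiewicz property, Lyapunov function, composite optimization.

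## 1 Introduction

We are interested in the problem

$$\min_{x\in\mathbb R^N}F(x),$$

where $F$ is convex and grows at least quadratically, with constant $\mu$, near its minimizers. For convex functions this is the Łojasiewicz property with exponent $\frac12$, which is much weaker than strong convexity. Inertial methods for this problem are modeled on Polyak's equation [11]

$$\ddot x(t)+\alpha\dot x(t)+\nabla F(x(t))=0. \tag{1}$$

When the minimizer is unique, the main theorem of Aujol, Dossal and Rondepierre [4, Theorem 1] gives an exponential decay of the values along (1) for every $\alpha>0$. The exponent reaches $(2-\sqrt2)\sqrt\mu$ for the best friction. Its discrete counterpart [4, Theorems 7 and 9] gives the same constant for a proximal algorithm, with a much longer proof.

This note makes three contributions.

1. A proof of the continuous result, see Theorem 1, which applies one identity to three ways of splitting the friction between position and momentum.
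2. A proof of the discrete result, see Theorem 2, based on a different energy from that of [4]. This is the main simplification, and it gives a stronger statement.
3. An extension to functions with several minimizers, see Theorem 3. The first two proofs do not depend on it.

Section 2 isolates the only use of the growth condition. Sections 3 and 4 state the results for the ODE and for the scheme, and compare the arguments with earlier ones. The theorems are proved in Section 5, using no result of [4] and no external convergence theorem.

## 2 Preliminaries: growth condition and decay rate

Let $F:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, with $X^*=\operatorname{argmin}F\neq\emptyset$. We write $F^*=\min F$, we denote by $\Pi$ the projection onto $X^*$, and we set

$$q(x)=\tfrac12\operatorname{dist}(x,X^*)^2 .$$

As in [4], the growth condition is only local.

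**Definition 1** (Growth condition $\mathcal G^2_\mu$). *Let $\mu>0$. We say that $F$ satisfies $\mathcal G^2_\mu$ if, for some $\varepsilon>0$, we have $\mu q(x)\leqslant F(x)-F^*$ whenever $\operatorname{dist}(x,X^*)\leqslant\varepsilon$.*

For $\alpha>0$, the rate of [4] is defined through the polynomial

$$P_{\alpha,\mu}(\delta)=\delta^3-3\alpha\delta^2+(3\mu+2\alpha^2)\delta-2\mu\alpha=\delta(\alpha-\delta)(2\alpha-\delta)-\mu(2\alpha-3\delta).$$

It is concave on $[0,\frac{2\alpha}3]$, negative at $0$ and positive at $\frac{2\alpha}3$, so it has exactly one root $\delta_{\alpha,\mu}$ in between. Throughout the note,

$$\delta=\delta_{\alpha,\mu},\qquad c=\frac\delta2,\qquad \lambda=\alpha-c. \tag{2}$$

In these variables, the conditions defining $\delta$ read

$$0<\delta<\lambda,\qquad \mu(\lambda-\delta)=\delta\lambda(\lambda-c). \tag{3}$$

**Lemma 1.** *Assume that $F$ satisfies $\mathcal G^2_\mu$ and that $F^*=0$. If $F(x)<\mu\varepsilon^2/2$, then*

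$$\lambda c\,q(x)\leqslant\frac12F(x)\qquad\text{and}\qquad F(x)+\lambda(\lambda-c)\,q(x)\leqslant\frac\lambda\delta F(x).$$

*Proof.* If $\operatorname{dist}(x,X^*)>\varepsilon$, the segment $[\Pi x,x]$ contains a point $x'$ at distance $\varepsilon$ from $X^*$. Convexity then gives $F(x)\geqslant F(x')\geqslant\mu\varepsilon^2/2$, which is excluded. Hence $\mu q(x)\leqslant F(x)$. Both claims follow, since (3) gives $\mu>\delta\lambda=2\lambda c$ and $\lambda(\lambda-c)=(\frac\lambda\delta-1)\mu$. □

## 3 The Heavy Ball dynamical system

For a suitable friction, the values along (1) decay with exponent $\sqrt\mu$ on strongly convex functions [12]. This was improved to $\sqrt{2\mu}$ in [3], for quasi-strongly convex functions with a unique minimizer. Under the growth condition, the result is the following.

**Theorem 1** ([4, Theorem 1]). *Let $F:\mathbb R^N\to\mathbb R$ be convex and differentiable, satisfy $\mathcal G^2_\mu$ and have a unique minimizer. Let $\alpha>0$. Every solution of (1) on $[t_0,+\infty)$ satisfies*

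$$F(x(t))-F^*=\mathcal O\left(e^{-\delta_{\alpha,\mu}t}\right).$$

*Moreover $\delta_{\alpha,\mu}\leqslant(2-\sqrt2)\sqrt\mu$, with equality for $\alpha=(2-\frac{\sqrt2}2)\sqrt\mu$.*

The energy that gives the rate in Section 5.1 is the one of [4]. The one-parameter family containing it is also known. Pasechnyuk-Vilensky and Takáč [10, Theorem 3.1] use it for strongly convex functions. Wang and Peypouquet [13, Theorem 5] use it for a system with Hessian damping, under global growth, for a bounded range of frictions and a prescribed initial velocity.

The simplification lies in the rest of the argument. The proof in [4] relies on Alvarez's theorem [1] on the convergence of trajectories in order to use local growth. It then studies the roots of a second polynomial to show that the energy controls $F-F^*$, and a discriminant to optimize $\alpha$. Here the two extreme members of the family replace Alvarez's theorem, and the other two points are read off from (3).

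## 4 Optimization scheme

Let $F=f+h$, where $f$ is convex with an $L$-Lipschitz gradient and $h$ is proper, lower semicontinuous and convex. Set $\kappa=\mu/L$. Table 1 lists rates of the form $(1-C\sqrt\kappa+o(\sqrt\kappa))^n$ under quadratic growth.

| Method | Reference | $C$ | Uniqueness assumed | Nonsmooth term |
|---|---|---|---|---|
| Restarted FISTA | [9], see also [2] | $1/e$ | no | yes |
| V-FISTA | [2, Corollary 1] | $1/2$ | no | yes |
| Variant of Nesterov's method | [13] | $2(\sqrt2-1)$ | yes | no |
| Scheme (4) | [4], Theorem 2 below | $2-\sqrt2$ | yes | yes |
| Scheme (4) | Theorem 3 below | $2-\sqrt2$ | no | yes |

Table 1: Accelerated rates for convex functions with quadratic growth.

### 4.1 The case of a unique minimizer

Starting from any $(x_0,v_0)$, the scheme of [4, Theorem 9] is

$$\begin{cases}
y_n=x_n+sv_n,\\[2pt]
x_{n+1}=\operatorname{prox}_{s^2h}\big(y_n-s^2\nabla f(y_n)\big),\qquad g_n=(y_n-x_{n+1})/s^2,\\[2pt]
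v_{n+1}=\dfrac{v_n-sg_n}{1+\alpha s}+\dfrac{\lambda s^2}{1+\lambda s}\,g_n,
\end{cases} \tag{4}$$

where $\operatorname{prox}_{h}(y)$ is the minimizer of $h+\frac12\|\cdot-y\|^2$. For $h=0$ we have $g_n=\nabla F(y_n)$, and (4) is the scheme of [4, Theorem 7].

**Theorem 2.** *Assume that $F=f+h$ satisfies $\mathcal G^2_\mu$ and has a unique minimizer. Let $\alpha>0$ and $0<s\leqslant1/\sqrt L$, and let $\delta,\lambda$ be given by (2). Then the iterates of (4) satisfy*

$$F(x_n)-F^*=\mathcal O\left(\Big(1-\frac{\delta s}{(1+\alpha s)^2}\Big)^{n}\right). \tag{5}$$

*In particular, let $\alpha=(2-\frac{\sqrt2}2)\sqrt\mu$, so that $\lambda=\sqrt\mu$, and let $s=1/\sqrt L$. If $\kappa\leqslant\frac1{16}$, there is $K_0>0$ such that*

$$\forall n\geqslant1,\qquad F(x_n)-F^*\leqslant K_0\left(1+(2-\sqrt2)\sqrt\kappa-2\kappa\right)^{-n}. \tag{6}$$

Estimate (6) is the conclusion of [4, Theorems 7 and 9], with $\frac1{16}$ and $2$ in place of unspecified constants. It extends to $n=0$ whenever $F(x_0)$ is finite.

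**Remark 1.** In the statements of those two theorems, the coefficient of $\sqrt\mu$ in $\alpha$ is misprinted as $2-\frac2{\sqrt2}$. The value defined in [4, (42)] and used in their proof is $2-\frac{\sqrt2}2$.

The proof in [4] expands the variation of an energy in terms of the position, the velocity and $g_n$. This leaves a remainder of order $\kappa$, which is absorbed for small $\kappa$ through an auxiliary lemma and several Young inequalities. A separate convergence theorem, with another energy, is needed to use local growth.

Our proof starts from the observation that the momentum variable of (4) is updated by a convex combination, see (9). Jensen's inequality then replaces the expansion, and no term in $g_n$ has to be estimated. Leaving the weight of $F$ in the energy free gives both convergence and the rate. The other ingredient is classical: we use the inequality of Beck and Teboulle [6, Lemma 2.3], reproved below, at a point between the current iterate and the minimizer, as in [7] and [5, Chapter 10].

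### 4.2 The case of several minimizers

**Theorem 3.** *Theorem 1 holds without the uniqueness assumption. So does Theorem 2 when $\lambda s\leqslant1$, which includes the setting of (6).*

A fast decay for (1) without uniqueness is due to Aujol, Dossal, Labarrière and Rondepierre [2, Theorem 3], and we claim no priority for the continuous part. The idea of centering the energy at the projection of the current point is taken from [2], see also [8]. To our knowledge, the discrete constant $2-\sqrt2$ is new in this setting.

## 5 Proofs

We normalize $F^*=0$ and place the origin at a minimizer. In Sections 5.1 and 5.2 we thus have $q(x)=\frac12\|x\|^2$.

### 5.1 Proof of Theorem 1

Split the friction as $\alpha=a+b$ with $a,b\geqslant0$, and set $G=F-ab\,q$ and $z=\dot x+ax$. Equation (1) becomes the damped Hamiltonian system

$$\dot x=z-ax,\qquad \dot z=-\nabla G(x)-bz .$$

Convexity gives $\langle\nabla F(x),x\rangle\geqslant F(x)$, so the Hamiltonian $H_{a,b}=G(x)+\frac12\|z\|^2$ satisfies

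$$\dot H_{a,b}=-a\langle\nabla G(x),x\rangle-b\|z\|^2\leqslant-aF(x)+2a^2b\,q(x)-b\|z\|^2. \tag{7}$$

**Step 1. Convergence.** The energies $H_{\alpha,0}$ and $H_{0,\alpha}$ are nonnegative, and (7) gives $\dot H_{\alpha,0}\leqslant-\alpha F(x)$ and $\dot H_{0,\alpha}\leqslant-\alpha\|\dot x\|^2$. Hence $H_{0,\alpha}=F(x)+\frac12\|\dot x\|^2$ is integrable and nonincreasing, so it tends to $0$. Lemma 1 therefore applies to $x(t)$ from some time $t_1$ on.

**Step 2. Rate.** Let $H=H_{\lambda,c}$. Since $\delta=2c$, inequality (7) and Lemma 1 give, for $t\geqslant t_1$,

$$\dot H+\delta H\leqslant\delta\big(F(x)+\lambda(\lambda-c)q(x)\big)-\lambda F(x)\leqslant0\qquad\text{and}\qquad H\geqslant\tfrac12F(x). \tag{8}$$

Thus $F(x(t))\leqslant2H(t_1)e^{-\delta(t-t_1)}$.

**Step 3. Best friction.** With $u=\frac\lambda\delta-1>0$, relation (3) reads

$$\frac\mu{\delta^2}=\frac32+u+\frac1{2u}.$$

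The right-hand side is at least $\frac32+\sqrt2=(2-\sqrt2)^{-2}$, with equality at $u=1/\sqrt2$. Hence $\delta\leqslant(2-\sqrt2)\sqrt\mu$. The pair $\delta=(2-\sqrt2)\sqrt\mu$, $\lambda=\sqrt\mu$ has $u=1/\sqrt2$, so it satisfies (3). It corresponds to $\alpha=\lambda+\frac\delta2=(2-\frac{\sqrt2}2)\sqrt\mu$. □

### 5.2 Proof of Theorem 2

Multiply $f,h,\mu,g_n$ by $s^2$ and $v_n,\alpha,\lambda,\delta,c$ by $s$. This preserves (2), (3) and the points $x_n$, so we may assume that $s=1$ and that $\nabla f$ is $1$-Lipschitz. Set

$$\ell=1+\lambda,\qquad \beta=\frac{1+\lambda}{1+\alpha}\in(0,1),\qquad z_n=\lambda x_n+\ell v_n=\ell y_n-x_n .$$

We write $F_n=F(x_n)$ and $q_n=q(x_n)$, and take $n\geqslant1$ so that $F_n$ is finite.

**Step 1. The energy inequality.** Let

$$d=x_{n+1}-x_n,\qquad w=\lambda x_n+\ell d=\ell x_{n+1}-x_n,\qquad m=\lambda x_n+\beta\ell d .$$

Since $g_n=v_n-d$, the last line of (4) reads $\ell v_{n+1}=\beta d+\lambda(v_n-d)$. Hence $z_{n+1}=\lambda y_n+\beta d$, that is,

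$$z_{n+1}=\frac{\lambda z_n+m}{1+\lambda}. \tag{9}$$

By convexity of the squared norm,

$$\frac\ell2\|z_{n+1}\|^2\leqslant\frac\lambda2\|z_n\|^2+\frac12\|m\|^2. \tag{10}$$

Next, $x_{n+1}$ minimizes the $1$-strongly convex function

$$\varphi(u)=f(y_n)+\langle\nabla f(y_n),u-y_n\rangle+\tfrac12\|u-y_n\|^2+h(u).$$

Smoothness and convexity of $f$ give $F\leqslant\varphi\leqslant F+\frac12\|\cdot-y_n\|^2$. So for every $u$,

$$F_{n+1}+\tfrac12\|x_{n+1}-u\|^2\leqslant\varphi(u)\leqslant F(u)+\tfrac12\|y_n-u\|^2 .$$

Take $u=x_n/\ell$, for which $F(u)\leqslant F_n/\ell$ by convexity, and multiply by $\ell^2$:

$$\ell^2F_{n+1}+\frac12\|w\|^2\leqslant\ell F_n+\frac12\|z_n\|^2. \tag{11}$$

Finally, let $\sigma\in[\beta^2,1]$. Expanding the squares and using $\langle x_n,d\rangle=q_{n+1}-q_n-\frac12\|d\|^2$, we get

$$\frac12\|m\|^2-\frac\sigma2\|w\|^2=(1-\sigma)\lambda^2q_n+(\beta-\sigma)\lambda\ell\,(q_{n+1}-q_n)-\frac\ell2\big(\sigma-\beta^2+\lambda\beta(1-\beta)\big)\|d\|^2, \tag{12}$$

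where the last term is nonpositive. Add (10), (12) and $\sigma$ times (11), so that $m$ and $w$ cancel, and divide by $\ell$. With

$$\mathcal E_n=\sigma\ell F_n+(\sigma-\beta)\lambda q_n+\frac12\|z_n\|^2,\qquad\theta=\frac{1-\sigma}\ell\in[0,1),$$

the result is

$$\mathcal E_{n+1}\leqslant\mathcal E_n-\sigma\lambda F_n+\theta\Big(\lambda^2q_n-\frac12\|z_n\|^2\Big). \tag{13}$$

**Step 2. Convergence: $\sigma=1$.** Here $\mathcal E_n\geqslant0$ and $\mathcal E_{n+1}\leqslant\mathcal E_n-\lambda F_n$. So $\sum F_n<+\infty$, and Lemma 1 applies to $x_n$ from some index $n_1$ on.

**Step 3. Rate: $\sigma=\beta^2$.** Since $\beta^{-1}=1+\frac c\ell$, we have

$$\mathcal E_n=\beta^2G_n+\frac12\|z_n\|^2\quad\text{with}\quad G_n=\ell F_n-\frac{\lambda c}\ell q_n,\qquad\text{and}\qquad\theta=\frac{\beta^2\delta}{\ell^2}\Big(1+\frac c{2\ell}\Big).$$

Using $2c<\lambda$ and $\frac1\ell\geqslant1-\lambda$, we obtain

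$$\frac\delta{(1+\alpha)^2}\leqslant\theta\leqslant\frac{\beta^2\delta}\ell,\qquad\qquad\lambda-\frac c\ell\leqslant\lambda-c+\lambda c\leqslant\ell(\lambda-c). \tag{14}$$

For $n\geqslant n_1$, Lemma 1 then gives $G_n\geqslant\frac12F_n\geqslant0$ and

$$\beta^2G_n+\lambda^2q_n\leqslant G_n+\lambda^2q_n\leqslant\ell\big(F_n+\lambda(\lambda-c)q_n\big)\leqslant\frac{\ell\lambda}\delta F_n .$$

By (13) and the upper bound on $\theta$,

$$\mathcal E_{n+1}-(1-\theta)\mathcal E_n\leqslant\theta\big(\beta^2G_n+\lambda^2q_n\big)-\beta^2\lambda F_n\leqslant0 .$$

Therefore $\frac{\beta^2}2F_n\leqslant\mathcal E_n\leqslant(1-\theta)^{n-n_1}\mathcal E_{n_1}$, and the lower bound on $\theta$ in (14) gives (5).

For (6), return to the original scaling. Then $\delta s=(2-\sqrt2)\sqrt\kappa$ and $\alpha\delta s^2=(5-3\sqrt2)\kappa\leqslant\kappa$, so that

$$\frac{\delta s}{(1+\alpha s)^2}\geqslant\delta s(1-2\alpha s)\geqslant r:=(2-\sqrt2)\sqrt\kappa-2\kappa .$$

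For $\kappa\leqslant\frac1{16}$ we have $r>0$, and (6) follows from (5) because $1-r\leqslant(1+r)^{-1}$. □

**Remark 2.** If the growth condition is global, the two convergence steps are unnecessary. One can take $t_1=t_0$ and $n_1=1$, and the bounds become non-asymptotic.

### 5.3 Proof of Theorem 3

The two convergence steps use only convexity. They remain valid with any minimizer as origin and $\frac12\|\cdot\|^2$ in place of $q$. Lemma 1 thus still applies for large $t$ or $n$, and it remains to check the decay of the energies centered at the projection of the current point.

**The dynamical system.** Let

$$H(t,p)=F(x(t))-\frac{\lambda c}2\|x(t)-p\|^2+\frac12\|\dot x(t)+\lambda(x(t)-p)\|^2,\qquad p(t)=\Pi x(t).$$

The functions $p$ and $t\mapsto H(t,p(t))$ are locally Lipschitz, and for almost every $t$,

$$\frac{d}{dt}H(t,p(t))=\partial_tH(t,p(t))-\lambda\langle\dot x,\dot p\rangle-\lambda(\lambda-c)\langle x-p,\dot p\rangle .$$

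We have $\langle\dot x,\dot p\rangle\geqslant0$ because $\Pi$ is monotone. We also have $\langle x-p,\dot p\rangle=0$ because $\tau\mapsto\|x(t)-p(\tau)\|^2$ is minimal at $\tau=t$. For each large $t$, computation (8) with the origin at $p(t)$ gives $\partial_tH\leqslant-\delta H$ and $H\geqslant\frac12F(x)$ at $(t,p(t))$. So $e^{\delta t}H(t,p(t))$ is eventually nonincreasing, which gives the rate.

**The scheme.** Normalize $s=1$, so that $\lambda\leqslant1$. Keep $q_n=\frac12\operatorname{dist}(x_n,X^*)^2$ and set $z_n=\lambda(x_n-\Pi x_n)+\ell v_n$. It suffices to prove (13) for $\sigma=\beta^2$, since Step 3 of Section 5.2 then applies unchanged.

Fix $n$, place the origin at $\Pi x_n$, and let

$$p=\Pi x_{n+1},\qquad\Delta=\tfrac12\|x_{n+1}\|^2-q_{n+1}=\langle x_{n+1},p\rangle-\tfrac12\|p\|^2 .$$

The characterization of the projection gives $\langle x_n,p\rangle\leqslant0$ and $\langle x_{n+1}-p,p\rangle\geqslant0$. The latter means that $\Delta\geqslant\frac12\|p\|^2$.

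Inequality (11) is unchanged. In (9) and (10), $m$ becomes $m-\lambda\ell p$, and in (12), $q_{n+1}$ becomes $q_{n+1}+\Delta$. Hence (13) still holds provided that $\frac12\|m\|^2-\frac12\|m-\lambda\ell p\|^2\geqslant\beta(1-\beta)\lambda\ell\Delta$, that is,

$$\langle m,p\rangle-\frac{\lambda\ell}2\|p\|^2\geqslant\beta(1-\beta)\Delta. \tag{15}$$

From $\alpha<\frac32\lambda$ we get $\beta\geqslant\frac23$, and then $\beta\ell\geqslant\lambda$ because $\lambda\leqslant1$. Writing $m=\beta\ell x_{n+1}-(\beta\ell-\lambda)x_n$, we deduce that $\langle m,p\rangle\geqslant\beta\ell\,(\Delta+\frac12\|p\|^2)$. The left-hand side of (15) is therefore at least

$$\ell\Big(\beta\Delta-\frac{1-\beta}2\|p\|^2\Big)\geqslant\ell(2\beta-1)\Delta\geqslant\frac\Delta3 .$$

Since $\beta(1-\beta)\leqslant\frac14$, this proves (15). □
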